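\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Nc}{\bar{\mathcal{N}}}
\newcommand{\Past}{\mathcal{P}}
\newcommand{\vm}{v_{\max}}
\newcommand{\wm}{w_{\max}}
\newcommand{\dm}{d_{\max}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ddist}{\overrightarrow{\operatorname{dist}}}
\newcommand{\anc}{\operatorname{anc}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title[Timing Tolerance of Decentralized Abstractions]{The Timing Tolerance of Decentralized Abstractions on Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

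\begin{abstract}
This paper determines how accurate local clocks and communication delays must be for a coupled multi-agent system to execute a plan of its decentralized abstraction. We consider single integrators with bounded Lipschitz coupling, bounded free inputs and small disturbances, under a sufficiently fine space-time discretization. The agents start simultaneously. Afterwards they coordinate only through drifting clocks and delayed messages along the arcs of the coupling graph. For every weakly connected directed graph $G$, and every plan along which the coupling exceeds the input bound by a fixed margin, the largest relative timing error that deterministic controllers can tolerate is $1/K(G)$, up to factors that depend only on the numerical parameters of the model. Here $K(G)$ is a flow invariant of $G$, which we show to be the exact minimax error of a causal synchronization problem. It is always at least logarithmic in the diameter and can be linear in the number of agents. It is polylogarithmic in the number of agents exactly when every ball of $G$ has a common ancestor within a polylogarithmic multiple of its radius.
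\end{abstract}

\maketitle

\section{Introduction}

A discrete abstraction of a control system is useful when the plans found on it can be carried out by the system. For a team of coupled agents one also wants the abstraction to be decentralized, so that its accuracy requirements do not deteriorate as the team grows. Boskos and Dimarogonas \cite{BD15} constructed such abstractions for single integrators whose free inputs are weaker than their coupling terms. Each agent has a transition system whose actions are the cells of its neighbors. For bounded degree, the admissible cell diameters and time steps are independent of the number of agents.

The framework was extended to motion planning, larger neighborhoods and finite horizon models in \cite{BD15b}, \cite{BD16}, \cite{BD20}. Under stability and small-gain assumptions, compositional abstractions are available for large and even infinite networks \cite{SZ18}, \cite{LNZ21}. All these constructions keep one centralized resource: the agents perform their transitions at common instants. An agent that can stop may replace the common clock by a handshake \cite{Aw85}, and plans can be made robust to a given bound on the asynchrony \cite{SNO20}. When the coupling is stronger than the input, however, an agent cannot stop. It is carried out of its cell whether or not its neighbors are ready, and a bound on the asynchrony has to be produced by the network itself.

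Keeping neighboring clocks close is the gradient clock synchronization problem. Fan and Lynch \cite{FL06} discovered that the offset between neighbors must grow with the diameter $D$. Lenzen, Locher and Wattenhofer \cite{LLW10} proved that its optimal order on undirected networks is $\log D$, for fixed drift and rate bounds. Logarithmic bounds are also known for layered directed grids built from an undirected graph \cite{LS23}, and better bounds hold when the errors vary slowly \cite{Le25}. Linear programming and shortest paths characterize the best precision with which given clocks can be compared \cite{HMM85}, \cite{PR94}, \cite{AHR96}. To our knowledge, no earlier result determines the offset that can be maintained between all neighbors, for all time, on an arbitrary directed network. This is the case that matters for abstractions, since coupling need not be mutual.

In this paper we determine the timing accuracy that a decentralized abstraction requires on every weakly connected directed graph $G$. The agents start together, are subject to small disturbances, and exchange messages with a known positive nominal delay. Clock rates and delays have relative error at most $\eta$. Let $\eta^*$ be the supremum of the errors under which some deterministic controller executes a given plan. We define an invariant $K(G)$ and prove, for sufficiently fine discretizations, that
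\[
\frac{c}{K(G)}\le\eta^*\le\frac{C}{K(G)}
\]
for \emph{every} bounded Lipschitz coupling and \emph{every} plan along which the coupling exceeds the input bound by a fixed margin (Theorem \ref{thm:main}). The constants depend only on the numerical parameters of the model. The proof rests on an exact minimax formula for causal synchronization (Theorem \ref{thm:dual}). We then compare $K(G)$ with a quantity computed from shortest paths, and thereby characterize the networks on which an inverse polylogarithmic timing error is tolerable (Theorem \ref{thm:graph}). For symmetric graphs $K(G)$ has order $\log D$, as the results above suggest. For directed graphs the diameter does not decide the matter: two orientations of the same cycle on $N$ agents have tolerances of order $1/\log N$ and $1/N$.

\section{Preliminaries and Notation}

We write $|x|$ for the Euclidean norm, $B(z;r)$ for the closed ball in $\R^n$ with center $z$ and radius $r$, and $\Pi$ for the nearest point projection onto $B(0;1)$. We set $1/\infty:=0$.

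The agents form the set $V=\{1,\dots,N\}$, $N\ge2$. Agent $i$ has the neighbor set $\Nb_i\subset V\setminus\{i\}$, and $\Nc_i:=\Nb_i\cup\{i\}$. The \textbf{network} $G$ has an arc $j\to i$ whenever $j\in\Nb_i$. Its underlying undirected graph is assumed connected, with distance $\dist$, diameter $D$ and balls $V(i;\rho):=\{j:\dist(i,j)\le\rho\}$. The length of a shortest directed path from $j$ to $i$ is $\ddist(j,i)\in[0,\infty]$. For nonempty $A\subset V$, the distance to its nearest common ancestor is
\[
\anc(A):=\min_{a\in V}\max_{i\in A}\ddist(a,i).
\]
The network is \emph{rooted} if $\anc(V)<\infty$, and \emph{symmetric} if $j\in\Nb_i$ implies $i\in\Nb_j$.

An \textbf{event} is a pair $p=(i,k)$ with $i\in V$ and an integer $k\ge0$, called its \emph{level}. The \textbf{event graph} has an arc $(j,k-1)\to(i,k)$ for all $j\in\Nc_i$ and $k\ge1$. For fixed $k$ these arcs form \emph{layer} $k$. Arcs with $j=i$ are \emph{vertical}. The \emph{past} $\Past(p)$ is the finite set of arcs that lie on directed paths ending at $p$. A \emph{walk} of length $\nu$ is a sequence $(p_0,\dots,p_\nu)$ of events in which consecutive terms are joined by an arc in either direction. An \emph{excursion} is a walk of positive length that starts and ends at level $0$.

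A \emph{potential} is a real function $u$ on the events that vanishes at level $0$. Its increment on an arc $p\to p'$ is $\nabla u(p\to p'):=u(p')-u(p)$. For functions on the arcs we use the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ and the usual pairing $\langle\cdot,\cdot\rangle$.

\begin{dfn}\label{dfn:K}
A \textbf{tether} of an event $p$ is a real function $F$ on the arcs, supported in $\Past(p)$, such that $\langle F,\nabla u\rangle=u(p)$ for every potential $u$. The cost of an excursion $W=(p_0,\dots,p_\nu)$ is
\[
\cost(W):=\min\Big\{\sum_{m=1}^{\nu}\|F_m-F_{m-1}\|_1:\ F_m\text{ is a tether of }p_m,\ 0\le m\le\nu\Big\}.
\]
The \textbf{tether constant} $K=K(G)$ is the supremum of $\cost(W)/\nu$ over all excursions.
\end{dfn}

A tether is thus a signed unit flow from level $0$ to $p$ inside the past of $p$. The indicator of a directed path from level $0$ to $p$ is an example, and an event of level $0$ has only the zero tether. The number $K$ is the amount of flow that must be rerouted per step when the endpoint is moved in the worst way. Testing with the indicator of the levels $\ge k'$ shows that
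\begin{equation}\label{eq:layer}
\text{a tether of an event of level $k$ has sum $1$ on each layer $k'=1,\dots,k$.}
\end{equation}
In particular, the excursion $((i,0),(i,1),(i,0))$ gives $K\ge1$.

\begin{dfn}
The \textbf{confluence number} $\Lambda=\Lambda(G)$ is the least positive integer such that $\anc(V(i;\rho))\le\Lambda\rho$ for all agents $i$ and integers $\rho\ge1$. It is $\infty$ if there is no such integer.
\end{dfn}

Only $\rho\le D$ needs to be checked, so $\Lambda$ can be computed in polynomial time.

\section{Abstractions for Multi-Agent Systems with Local Clocks}

We study the system of \cite{BD15} with an additional disturbance,
\begin{equation}\label{eq:system}
\dot x_i=f_i(x)+v_i+w_i,\qquad x_i\in\R^n,\quad |v_i|\le\vm,\quad|w_i|\le\wm,\quad i\in V.
\end{equation}
The coupling terms satisfy, for constants $M>\vm$ and $L>0$,
\begin{equation}\label{eq:f}
|f_i(x)|\le M,\qquad|f_i(x)-f_i(y)|\le L\max_{j\in\Nc_i}|x_j-y_j|,\qquad\forall x,y\in\R^{Nn}.
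\end{equation}
Agent $j$ can send messages to agent $i$ when $j\in\Nb_i$, with nominal delay $h>0$.

Let $\{S_l\}_{l\in\mathcal I}$ be a cell decomposition of $\R^n$, that is, a countable cover by sets with disjoint interiors. We assume that each cell has diameter at most $\dm$ and contains a ball $B(z_l;r)$, where $r>0$ is fixed. We also fix a margin $\gamma$ and a time step $\delta t>0$, and assume throughout that
\begin{equation}\label{eq:par}
0<8\wm\le\gamma\le\vm,\qquad
\delta t\le\frac{\gamma\,\wm}{16\,\vm LM},\qquad
\dm\le\frac{\gamma}{16}\min\{\delta t,h\}.
\end{equation}
For $\gamma=8\wm=\vm$ and $h$ comparable to $\delta t$, this allows $\delta t$ of order $\vm/(LM)$ and $\dm$ of order $\vm^2/(LM)$, as in \cite{BD15}. We call $M,\vm,\wm,\gamma,\delta t,h,r$ the \textbf{parameters}.

\begin{dfn}\label{dfn:run}
Given cell indices $l_i(k)$, $i\in V$, $k\ge0$, let $z_i(k):=z_{l_i(k)}$ and $g_i(k):=f_i(z_1(k),\dots,z_N(k))$. The indices form a \textbf{run} if
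\begin{equation}\label{eq:run}
|z_i(k+1)-z_i(k)-\delta t\,g_i(k)|\le\tfrac12\vm\delta t,\qquad\forall i,k.
\end{equation}
The run is \textbf{swept} if $|g_i(k)|\ge\vm+\gamma$ for all $i,k$.
\end{dfn}

Since $g_i(k)$ depends only on the cells of the agents in $\Nc_i$, relation \eqref{eq:run} defines a transition system for each agent, whose actions are the cell configurations of $\Nc_i$. A run is a plan in the product of these systems. Every configuration has a successor. Indeed, the reference trajectory used in \cite{BD15}, which starts at $z_i(k)$ and keeps the neighbors frozen at their reference points, ends within $LM\delta t^2/2$ of $z_i(k)+\delta t\,g_i(k)$. By \eqref{eq:par}, a cell containing this endpoint satisfies \eqref{eq:run}.

We next replace the common clock and the instantaneous measurements of \cite{BD15} by local clocks and messages.

\begin{dfn}
Fix a run and $\eta\in[0,1/2]$. An \textbf{$\eta$-environment} consists of initial states $x_i(0)\in S_{l_i(0)}$, measurable disturbances bounded by $\wm$, absolutely continuous clocks $H_i$ with $H_i(0)=0$ and $|\dot H_i-1|\le\eta$, and a delay in $[(1-\eta)h,(1+\eta)h]$ for each message. We call $s=H_i(t)$ the \emph{local time} of $i$.

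A \textbf{protocol} assigns to each agent a controller with the following properties.

\noindent\textbf{(P1)} The agent observes its local time, its own state as a function of local time, and the messages it receives together with their local arrival times, called \emph{stamps}. A message carries its sender's name, a serial number and arbitrary further content. The system, the run and $\eta$ are known in advance.

\noindent\textbf{(P2)} The agent acts at time $0$, when a message arrives, and when a timer that it has set in local time expires. Each action is a deterministic function of its observations so far. In an action it may send finitely many messages, set a timer, \emph{announce} that a transition is complete, and select a Lipschitz feedback $v_i=v_i(s,x_i)$, bounded by $\vm$, to be used until its next action.
\end{dfn}

Timers may be arbitrarily short, so agents can report their exact states arbitrarily often. The following definition asks each agent to realize the states and actions of its own transition system, at instants of its own choice.

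\begin{dfn}\label{dfn:faithful}
An execution is \textbf{faithful} to the run if the following hold for all $i\in V$, $j\in\Nc_i$ and $k\ge0$.

\noindent\textbf{(C1)} Only finitely many actions occur in bounded time, and agent $i$ makes infinitely many announcements, at times $0<t_i(1)<t_i(2)<\cdots$. We set $t_i(0):=0$.

\noindent\textbf{(C2)} $x_j(t_i(k))\in S_{l_j(k)}$.

\noindent\textbf{(C3)} $|x_j(t)-z_j(k)|\le3M\delta t$ for $t\in[t_i(k),t_i(k+1)]$.

\noindent The \textbf{timing tolerance} $\eta^*$ of the run is the supremum in $[0,1/2]$ of the numbers $\eta$ for which some protocol is faithful in every $\eta$-environment.
\end{dfn}

We call $(t_i(k),t_i(k+1)]$ \emph{step $k$} of agent $i$, and count time $0$ as part of step $0$. Whenever the inequalities in (C3) hold at a time $t$, \eqref{eq:f} and \eqref{eq:par} give
\begin{equation}\label{eq:mismatch}
|f_i(x(t))-g_i(k)|\le3LM\delta t\le\tfrac{3}{16}\wm,\qquad|f_i(x(t))+w_i(t)-g_i(k)|\le\gamma/6.
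\end{equation}

Definition \ref{dfn:faithful} imposes no explicit timing constraint. For swept runs the dynamics impose one.

\begin{prop}\label{prop:rigid}
Let $T_-:=\gamma\delta t/(3M)$ and $T_+:=4\vm\delta t/\gamma$. Every execution faithful to a swept run satisfies, for all $i$, $j\in\Nb_i$ and $k$,
\begin{align}
T_-\le t_i(k+1)-t_i(k)&\le T_+,\label{eq:duration}\\
|t_i(k)-t_j(k)|\le2\dm/\gamma&\le\min\{h/8,T_+\}.\label{eq:skew}
\end{align}
\end{prop}

\begin{proof}
Write $g=g_i(k)$. By (C2), \eqref{eq:run} and \eqref{eq:par}, the displacement of agent $i$ in the direction of $g$ during step $k$ is at least $(|g|-\vm/2)\delta t-2\dm\ge\gamma\delta t$ and at most $(|g|+\vm/2+\gamma/8)\delta t$. Every agent has speed at most $3M$, which gives the lower bound in \eqref{eq:duration}. By \eqref{eq:mismatch}, the velocity of $i$ in the direction of $g$ is at least $|g|-\vm-\gamma/4\ge3\gamma/4$. Hence the step lasts at most
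\[
\frac{|g|+\vm/2+\gamma/8}{|g|-\vm-\gamma/4}\,\delta t\le\Big(1+\frac{15\vm/8}{3\gamma/4}\Big)\delta t\le T_+.
\]

The second inequality in \eqref{eq:skew} follows from \eqref{eq:par}. We prove the first by induction on $k$, the case $k=0$ being trivial. The case $k-1$ and \eqref{eq:duration} give $|t_i(k)-t_j(k)|\le2T_+$. For $t$ between these two instants, (C2) for agent $j$ and the speed bound yield
\[
|f_j(x(t))-g_j(k)|\le L(\dm+6MT_+)\le25LM\vm\delta t/\gamma\le\gamma/4.
\]
Thus $x_j$ advances in the direction of $g_j(k)$ with velocity at least $\gamma-\gamma/4-\wm\ge\gamma/2$. At both instants it belongs to $S_{l_j(k)}$, so they differ by at most $2\dm/\gamma$.
\end{proof}

\section{Causal Estimation of Time}

Suppose that $u(p)$ is the real time of the event $p$, and that the time elapsed along each arc is measured with error at most $1$. An agent estimates $u(p)$ from the measurements in the past of $p$. Its error may be large. What matters for coordination is that adjacent events make nearly the same error.

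\begin{dfn}
A pair $(u,e)$ is \emph{admissible} if $u$ is a potential and $e$ is a function on the arcs with $\|e\|_\infty\le1$. Its \emph{data} are $\omega:=\nabla u+e$. A \textbf{causal estimator} assigns to all such data a potential $\hat u(\cdot\,;\omega)$, in such a way that $\hat u(p;\omega)$ depends only on the restriction of $\omega$ to $\Past(p)$. Its \textbf{local error} is the supremum of $\|\nabla(\hat u(\cdot\,;\omega)-u)\|_\infty$ over all admissible pairs.
\end{dfn}

\begin{thm}\label{thm:dual}
For every network $G$, each causal estimator has local error at least $K(G)$. If $K(G)<\infty$, some causal estimator has local error exactly $K(G)$.
\end{thm}

\begin{proof}
A \emph{scenario} along a walk $(p_0,\dots,p_\nu)$ is a sequence of admissible pairs $(u_m,e_m)$, $m=1,\dots,\nu$, whose data satisfy
\begin{equation}\label{eq:scenario}
\omega_m=\omega_{m+1}\ \text{ on }\Past(p_m),\qquad m=1,\dots,\nu-1.
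\end{equation}
Its \emph{gain} is $\sum_{m=1}^\nu\big(u_m(p_m)-u_m(p_{m-1})\big)$. By Fact I in the Appendix, the largest gain along an excursion $W$ equals $\cost(W)$.

Consider a causal estimator with local error $\kappa$ and a scenario along an excursion. By \eqref{eq:scenario} we have $\hat u(p_m;\omega_m)=\hat u(p_m;\omega_{m+1})$. Hence the sum of the terms $\hat u(p_m;\omega_m)-\hat u(p_{m-1};\omega_m)$ telescopes to zero. Each term differs from the corresponding term of the gain by at most $\kappa$. Thus $\cost(W)\le\kappa\nu$, and $K\le\kappa$.

Now let $K<\infty$. As in the longest path solution of a system of difference constraints, define
\[
\hat u(p;\omega):=\sup\{\text{gain}-K\nu\}.
\]
The supremum is over all walks from level $0$ to $p$, of any length $\nu$, and all scenarios along them with $\omega_\nu=\omega$ on $\Past(p)$. For $p$ of level $0$ we include the walk of length $0$, with gain $0$. This quantity depends only on the restriction of $\omega$ to $\Past(p)$, and it vanishes at level $0$ by the definition of $K$.

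Let $(u,e)$ be an admissible pair with data $\omega$, and let $p$ have level $k$. The vertical path to $p$, with the pair $(u,e)$ at each step, shows that the supremum is over a nonempty set. Any scenario in the supremum can be continued from $p$ using the pair $(u,e)$. Continuing vertically down to level $0$ gives $\text{gain}-u(p)\le K(\nu+k)$, so $\hat u(p;\omega)$ is finite. Continuing by one step to an adjacent event $p'$ gives
\[
\hat u(p';\omega)\ge\hat u(p;\omega)+u(p')-u(p)-K.
\]
The same holds with $p$ and $p'$ exchanged, so the local error is at most $K$.
\end{proof}

The optimal estimator provides each agent with a corrected clock.

\begin{prop}\label{prop:clocks}
Let $\eta>0$ and $\eta K\le1/144$. Using only timers and messages, with finitely many actions in bounded time, the agents can maintain functions $\tau_i$, continuous and piecewise affine in local time, such that in every $\eta$-environment
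\begin{equation}\label{eq:tau}
\tau_i(0)=0,\qquad|\dot\tau_i-1|\le8\eta K,\qquad|\tau_i(t)-\tau_j(t)|\le96h\eta K,\quad\forall j\in\Nb_i,\ t\ge0.
\end{equation}
\end{prop}

\begin{proof}
Set $P:=2h$, $\theta:=4\eta h$ and $\beta:=\theta K\le h/36$. Agent $i$ performs updates at real times $T(i,k)$, with $T(i,0)=0$. At an update with $k\ge1$ it assigns a value $\omega$ to each arc entering $(i,k)$. The vertical arc receives the local time elapsed since its previous update. The arc from $(j,k-1)$, $j\in\Nb_i$, receives $h$ plus the local time elapsed since the arrival of the message sent at $T(j,k-1)$. At every update the agent sends out the values of $\omega$ on $\Past(i,k)$ and computes
\[
\hat T(i,k):=\theta\,\hat u((i,k);\omega/\theta)
\]
with the estimator of Theorem \ref{thm:dual}. It schedules its next update after $a:=(k+1)P-\hat T(i,k)$ units of local time.

We claim that for every $k$ the construction is well defined up to level $k$, that $|\omega-\nabla T|\le\theta$ on the layers up to $k$, and that $|\hat T(i,k)-kP|\le2\beta$ for all $i$. This is clear for $k=0$. Assume it for $k$. The pair $(T/\theta,(\omega-\nabla T)/\theta)$ extends to an admissible pair on all levels, so by causality $|\nabla(\hat T-T)|\le\beta$ on the layers up to $k$. If $j\in\Nb_i$ and $k\ge1$, then $(i,k)$ and $(j,k)$ are both adjacent to $(j,k-1)$. Therefore
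\begin{equation}\label{eq:Tskew}
|T(i,k)-T(j,k)|\le2\beta+4\beta=6\beta,
\end{equation}
and this also holds for $k=0$. Moreover $|a-P|\le2\beta$, so $\Delta:=T(i,k+1)-T(i,k)$ satisfies $\Delta\le3h$ and $|\Delta-a|\le3\eta h\le\beta$. Consequently $|\nabla T-P|\le9\beta\le h/4$ on layer $k+1$. The required messages thus arrive before the updates of level $k+1$, and $|\omega-\nabla T|\le\eta h+3\eta h=\theta$ on that layer. Applying the bound on the local error once more gives
\[
|\hat T(i,k+1)-(k+1)P|\le|\hat T(i,k+1)-\hat T(i,k)-\Delta|+|\Delta-a|\le2\beta,
\]
which proves the claim.

Let $\tau_i$ increase from $kP$ to $(k+1)P$ between updates $k$ and $k+1$, at the rate $P/a$ in local time. Then $|\dot\tau_i-1|\le(P\eta+2\beta)/a\le2\beta/h=8\eta K$. By \eqref{eq:Tskew}, $|\tau_i-\tau_j|\le12\beta$ at each update of $i$. Until the next update this difference changes by at most $3h\cdot4\beta/h=12\beta$. Since $24\beta=96h\eta K$, we obtain \eqref{eq:tau}.
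\end{proof}

\section{Admissible Timing Errors}

We can now state the main result. Its second part concerns each individual system and run, and all protocols.

\begin{thm}\label{thm:main}
There are constants $c,C>0$, depending only on the parameters, with the following property. For every network $G$ and every system \eqref{eq:system} and discretization satisfying \eqref{eq:f} and \eqref{eq:par},

\noindent\textbf{(a)} every run has timing tolerance $\eta^*\ge c/K(G)$;

\noindent\textbf{(b)} every swept run has timing tolerance $\eta^*\le C/K(G)$.
\end{thm}

\begin{proof}
Step 1 proves (a). In Steps 2--5 we prove (b) by converting an arbitrary faithful protocol into a causal estimator. Hiding clock offsets in message delays is the shifting idea of \cite{LL84}, \cite{FL06}. Here we must also hide the information that travels through the coupling.

\medskip
\noindent\textbf{STEP 1: Execution of a run with the corrected clocks.}

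Let $c:=\min\{\vm/(256M),\,r/(384Mh)\}$. We may assume $K<\infty$, and we take $\eta=c/K$. Proposition \ref{prop:clocks} provides clocks with
\begin{equation}\label{eq:tau2}
|\dot\tau_i-1|\le\frac{\vm}{32M},\qquad2M|\tau_i-\tau_j|\le\frac r2,\quad j\in\Nb_i.
\end{equation}
Let $\chi_i$ be the piecewise affine path with $\chi_i(k\delta t)=z_i(k)$. Its speed is at most $2M$. Agent $i$ announces its $k$-th transition when $\tau_i=k\delta t$. With $y_i:=x_i-\chi_i(\tau_i)$, it applies during step $k$ the feedback
\begin{equation}\label{eq:feedback}
v_i=\frac{z_i(k+1)-z_i(k)}{\delta t}-g_i(k)-\frac{\vm}{2}\,\Pi\Big(\frac{2y_i}{r}\Big).
\end{equation}
By \eqref{eq:run} this is bounded by $\vm$, and (C1) holds.

Initially $|y_j|\le\dm$ for all $j$. As long as $|y_j|\le2\dm$ for all $j$, we have during step $k$ of agent $i$
\[
|x_j-z_j(k)|\le2\dm+r/2+2M\delta t\le3M\delta t,\qquad j\in\Nc_i,
\]
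which is (C3). Furthermore,
\[
\dot y_i=\big(f_i(x)+w_i-g_i(k)\big)+(1-\dot\tau_i)\chi_i'(\tau_i)-\frac{\vm}{2}\,\Pi\Big(\frac{2y_i}{r}\Big).
\]
By \eqref{eq:mismatch} and \eqref{eq:tau2}, the first two terms have total norm at most $\gamma/6+\vm/16\le\vm/4$. So $|y_i|$ decreases at rate at least $\vm/4$ whenever it exceeds $r/2$. By continuity the bound $2\dm$ is never reached, and $|y_i(t)|\le r/2$ for all $i$ and $t\ge\delta t/4\ge4\dm/\vm$. Since $t_i(1)\ge\delta t/2$, we get $|x_j(t_i(k))-z_j(k)|\le r/2+r/2$ for $k\ge1$ and $j\in\Nc_i$. This proves (C2) and hence (a).

\medskip
\noindent\textbf{STEP 2: Construction of an environment from an admissible pair.}

Let the run be swept, and let a protocol be faithful in every $\eta$-environment, where $\eta>0$. It is then faithful for all smaller errors. After enlarging $C$, it therefore suffices to prove $K\le C/\eta$ when $\eta\le\wm/(8M)\le1/64$. With $T_\pm$ from Proposition \ref{prop:rigid}, set
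\[
s_0:=T_-/2,\qquad Q:=2T_++h,\qquad q:=\lceil2Q/h\rceil,\qquad\nu_0:=1+(T_++2h)/T_-,
\]
and
\begin{equation}\label{eq:theta}
\theta:=\eta\min\Big\{\frac{s_0}{2q},\ \frac{h}{q\nu_0+q+2}\Big\}.
\end{equation}

Let $(u,e)$ be an admissible pair with data $\omega$. Denote by $E_i(k)$ the sum of $e$ along the vertical path from $(i,0)$ to $(i,qk)$. For $j\in\Nb_i$ and $k\ge1$, let $\Delta_{ji}(k)$ be the sum of $\omega$ along this path, minus its sum along the path that runs vertically from $(j,0)$ to $(j,qk-1)$ and then to $(i,qk)$. Put $\Delta_{ji}(0):=0$. Then $\Delta_{ji}(k)$ depends only on the restriction of $\omega$ to $\Past(i,qk)$. The contributions of $u$ to the two sums cancel, so
\begin{equation}\label{eq:Delta}
|E_i(k+1)-E_i(k)|\le q,\qquad|\Delta_{ji}(k)-E_i(k)+E_j(k)|\le2.
\end{equation}

We run the protocol from $x_i(0)=z_i(0)$ and choose the environment as the execution proceeds, by the following rules.

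\noindent\textbf{(E1)} During the first $s_0$ units of local time of step $k$ of agent $i$, or until the step ends if it is shorter, $1/\dot H_i=1-\theta(E_i(k+1)-E_i(k))/s_0$. At other times $\dot H_i=1$.

\noindent\textbf{(E2)} A message sent from $j$ to $i$ at real time $t$, in step $k$ of $j$, is given the target stamp
\begin{equation}\label{eq:stamp}
H_j(t)+h+\theta\Delta_{ji}(k).
\end{equation}
It is delivered at the first instant of the window $[t+(1-\eta)h,t+(1+\eta)h]$ at which $H_i$ is at least the target. If there is no such instant, it is delivered at the end of the window.

\noindent\textbf{(E3)} During step $k$ of agent $i$, the disturbance $w_i$ is the projection onto $B(0;\wm)$ of $\dot H_i\,(g_i(k)+v_i)-f_i(x)-v_i$.

By \eqref{eq:theta} and \eqref{eq:Delta}, these choices respect the bounds of an $\eta$-environment, whatever the protocol does. Between actions and changes of the clock rates the closed loop is a Lipschitz differential equation. Actions cannot accumulate at a finite time, because the choices made before that time could be extended to an $\eta$-environment violating (C1). We thus obtain an execution on $[0,\infty)$ in an $\eta$-environment. It is faithful, and Proposition \ref{prop:rigid} applies to it.

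\medskip
\noindent\textbf{STEP 3: Description of the execution in local time.}

Let $s_i(k):=H_i(t_i(k))$. By \eqref{eq:duration}, each step lasts between $s_0$ and $2T_+$ units of local time. Hence (E1) gives
\begin{equation}\label{eq:offset}
s_i(k)=t_i(k)+\theta E_i(k),
\end{equation}
and $H_i(t)-t$ varies by at most $\theta q$ within a step.

Consider a message as in (E2). By \eqref{eq:duration} and \eqref{eq:skew}, its window lies in $(t_i(k),t_i(k)+T_++2h]$, and this interval meets at most $\nu_0$ steps of $i$. So $|H_i(t')-t'-\theta E_i(k)|\le\theta q\nu_0$ for $t'$ in the window. By \eqref{eq:Delta}, the target differs from $t+h+\theta E_i(k)$ by at most $\theta(q+2)$. Since $\theta(q\nu_0+q+2)\le\eta h$, the clock $H_i$ is at most the target at the start of the window and at least the target at its end. Every message therefore has exactly the stamp \eqref{eq:stamp}.

By \eqref{eq:mismatch}, the vector projected in (E3) has norm at most $\frac3{16}\wm+2M\eta\le\wm$. The projection leaves it unchanged, and in local time
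\[
\frac{dx_i}{ds}=g_i(k)+v_i(s,x_i)\qquad\text{during step }k.
\]
This equation involves neither the other agents nor $(u,e)$. By induction on the actions, the behavior of an agent up to local time $s$ is determined by the messages it has received with stamps at most $s$, together with those stamps.

Define the \emph{progress} of agent $i$ at a local time $s$ in its step $k$ by
\[
\pi_i(s):=kQ+s-s_i(k)\in[kQ,(k+1)Q-h].
\]
It increases with $s$ and is determined by the announcements made strictly before $s$. We claim that a message sent by $j$ at local time $s'$ and received by $i$ with stamp $s$ satisfies
\begin{equation}\label{eq:progress}
\pi_i(s)\ge\pi_j(s')+h/2.
\end{equation}
If it is sent in step $k$ of $j$, it arrives after $t_i(k)$. If it arrives in a step of $i$ later than $k$, the progress increases by at least $h$. If it arrives in step $k$, then by \eqref{eq:skew} the progress increases by at least $(1-\eta)h-h/8-2\theta q\ge h/2$, because $\theta q\le\eta h$. This proves \eqref{eq:progress}.

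\medskip
\noindent\textbf{STEP 4: The value $s_i(k)$ depends only on the data in $\Past(i,qk)$.}

Take two admissible pairs whose data agree on $\Past(i,qk)$, and the two corresponding executions. For each agent $j$, let $\sigma_j$ be the least stamp with which $j$ receives some message in one execution but not in the other, with $\sigma_j:=\infty$ if there is none. By Step 3, agent $j$ behaves identically in both executions at local times below $\sigma_j$. For finite $\sigma_j$, the number $\pi_j^*:=\pi_j(\sigma_j)$ is therefore the same in both.

Suppose that the two values of $s_i(k)$ differ. Then $\sigma_i$ is at most the smaller one, so $\pi_i^*<kQ$. Thus $i$ belongs to the set
\[
Z:=\{j\in V:\ \sigma_j<\infty,\ \ \pi_j^*+\tfrac h2\,\ddist(j,i)<kQ\}.
\]
Choose $j\in Z$ with minimal $\pi_j^*$. Some message reaches $j$ with stamp $\sigma_j$ in only one of the executions. In that execution, let it be sent by $j'\in\Nb_j$ at local time $s'$ in step $k'$. By \eqref{eq:progress},
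\[
k'Q\le\pi_{j'}(s')\le\pi_j^*-h/2.
\]
If $\sigma_{j'}\le s'$, then $\pi_{j'}^*\le\pi_j^*-h/2$ and $j'\in Z$, contrary to the choice of $j$. Hence $j'$ sends this message in both executions, at the same local time and in the same step. Furthermore,
\[
\ddist(j,i)\le\tfrac2h(kQ-\pi_j^*)\le q(k-k'),
\]
so $\Past(j,qk')\subset\Past(i,qk)$. It follows that $\Delta_{j'j}(k')$ is the same for both pairs. By \eqref{eq:stamp} the message has the same stamp in both executions, a contradiction.

\medskip
\noindent\textbf{STEP 5: Construction of the estimator.}

For an event $(i,m)$ let $k:=\lfloor m/q\rfloor$, let $U(i,m)$ be the sum of $\omega$ along the vertical path from $(i,0)$ to $(i,m)$, and define
\[
\hat u((i,m);\omega):=U(i,m)-s_i(k)/\theta.
\]
By Step 4 this does not depend on which admissible pair has the data $\omega$, and it is a causal estimator. From \eqref{eq:offset} we get
\[
|\hat u((i,m);\omega)-u(i,m)+t_i(k)/\theta|\le q.
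\]
For adjacent events the corresponding announcement times differ by at most $2T_+$, by Proposition \ref{prop:rigid}. The local error is thus at most $2T_+/\theta+2q$. By \eqref{eq:theta} this is at most $C/\eta$, with $C$ depending only on the parameters. Theorem \ref{thm:dual} gives $K\le C/\eta$, and the proof is complete.
\end{proof}

The restriction to swept runs in (b) cannot be dropped. If the inputs dominate the coupling along the run, a handshake in the style of \cite{Aw85} removes the dependence on the size of a symmetric network.

\begin{prop}\label{prop:wait}
Assume \eqref{eq:f} and \eqref{eq:par}. If $G$ is symmetric and a run satisfies $|g_i(k)|\le\vm-\gamma$ for all $i,k$, then $\eta^*\ge\vm/(32M)$.
\end{prop}

\begin{proof}
Take $\eta=\vm/(32M)$. Let $\tau_i$ advance with the local clock, except that it pauses on reaching $k\delta t$, $k\ge1$. The agent then reports the pause to its neighbors. Once all of them have reported their $k$-th pause, it announces its $k$-th transition and reports this. Once all of them have reported their $k$-th announcement, it resumes. By induction on $k$ every pause ends, and (C1) holds. For $j\in\Nc_i$ we have $\tau_j=k\delta t$ at $t_i(k)$, and $\tau_j\in[k\delta t,(k+1)\delta t]$ during step $k$ of $i$.

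In step $k$ the agent uses \eqref{eq:feedback} while $\tau_i$ advances, and $v_i=-g_i(k)-\gamma\Pi(2y_i/r)$ while it pauses. Both laws are bounded by $\vm$. As in Step 1 above, (C3) holds as long as all $|y_j|\le2\dm$. By \eqref{eq:mismatch}, $|y_i|$ then decreases at rate at least $\gamma/4$ in both modes whenever it exceeds $r/2$. Hence (C3) always holds, and $|y_i|\le r/2$ from time $\delta t/4$ on. Since $t_i(1)\ge\delta t/2$, (C2) follows.
\end{proof}

\section{Admissible Network Topologies}

It remains to relate the tether constant to the shape of the network. We first show that a small tether constant forces small groups of nearby agents to have a nearby common ancestor. We repeatedly use that, for $j\in\Nb_i$ and $k\ge1$, the events $(i,k)$ and $(j,k)$ are joined by a walk of length $2$.

\begin{prop}\label{prop:anc}
Let $A\subset V$ be a nonempty set of at most $\mu$ agents at mutual distances at most $b>0$. Then $\anc(A)\le K\mu b$.
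\end{prop}

\begin{proof}
Let $R$ be an integer with $1\le R\le\anc(A)$. There is a closed walk of length at most $2\mu b$ that starts at one of the events $(i,R)$, $i\in A$, and visits all of them. Form an excursion by ascending vertically to its starting point, performing $m$ laps and descending vertically.

No arc belongs to $\Past(i,R)$ for every $i\in A$, since the agent at its head would reach all of $A$ within $R-1$ arcs. Hence, on each arc, the value of the tether vanishes at some point of each lap. If $F$ and $F'$ are the tethers at the start and at the end of a lap, the lap costs at least $\|F\|_1+\|F'\|_1$, which is at least $2R$ by \eqref{eq:layer}. Thus $2Rm\le K(2\mu bm+2R)$. Letting $m\to\infty$ gives $R\le K\mu b$.
\end{proof}

\begin{thm}\label{thm:graph}
The tether constant is finite if and only if $G$ is rooted. In that case
\begin{align}
K&\ge\max\Big\{\frac14\ln(2D+1),\ \frac{\sqrt\Lambda}{3\log_2(2N)}\Big\},\label{eq:lower}\\
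K&\le\min\big\{2\anc(V)+1,\ 41\Lambda^2\log_2(2D)\big\}.\label{eq:upper}
\end{align}
\end{thm}

\begin{proof}
If $K<\infty$, then $G$ is rooted by Proposition \ref{prop:anc} with $A=V$. From now on let $G$ be rooted, so that $\Lambda<\infty$.

\medskip
\noindent\textbf{STEP 1: Verification of the upper bounds.}

Extend the event graph to all integer levels. Consider a directed path that comes from level $-\infty$ and ends at an event $p$ of nonnegative level. Its indicator, restricted to the layers $k\ge1$, is a tether of $p$, and restriction does not increase $\ell^1$ distances. It therefore suffices to choose such paths along a given excursion $(p_0,\dots,p_\nu)$.

Let $a^*$ reach every agent within $R:=\anc(V)$ arcs. For $p=(i,k)$ take the vertical ray ending at $(a^*,k-R)$, followed by a path of length $R$ to $p$. Each step of the excursion changes at most $2R+1$ arcs. This gives the first bound in \eqref{eq:upper}, and in particular $K<\infty$.

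For the second bound we use a hierarchy of anchors that are updated at geometrically decreasing frequencies, as in the tracking scheme of \cite{AP95}. Measure the distance between events $(i,k)$ and $(j,k')$ by $\max\{\dist(i,j),|k-k'|\}$. For each integer $\rho\ge1$ choose an agent $a(i,\rho)$ that reaches all of $V(i;\rho)$ within $\Lambda\rho$ arcs, with $a(i,\rho)=a^*$ when $\rho\ge D$. For $p=(i,k)$ set
\[
A(p,\rho):=\big(a(i,\rho),\,k-(\Lambda+1)\rho\big).
\]
This event is within distance $(\Lambda+1)\rho$ of $p$. There is a directed path from it to every event within distance $\rho$ of $p$.

Let $b:=2(\Lambda+1)$ and $J:=\lceil\log_bD\rceil$. For $0\le m\le\nu$ and $0\le\kappa\le J$ put
\[
m_\kappa:=b^\kappa\lfloor m/b^\kappa\rfloor,\qquad A_\kappa(m):=A(p_{m_\kappa},2b^\kappa).
\]
The anchor $A_\kappa(m)$ is within distance $b^{\kappa+1}$ of $p_{m_\kappa}$ and lies exactly $b^{\kappa+1}$ levels below it. For $\kappa<J$ we have $|m_\kappa-m_{\kappa+1}|\le b^{\kappa+1}$, so $A_\kappa(m)$ is within $2b^{\kappa+1}$ of $p_{m_{\kappa+1}}$. Hence there is a directed path from $A_{\kappa+1}(m)$ to $A_\kappa(m)$. Its length is the difference of their levels, which is at most $b^{\kappa+2}$. We choose this path as a function of $m_\kappa$ alone.

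The path for $p_m$ consists of the vertical ray of $a^*$ ending at $A_J(m)$, these $J$ pieces, and a path of length $b$ from $A_0(m)$ to $p_m$. The value $m_\kappa$ changes at most $\nu/b^\kappa$ times. Each change of $m_J$ alters the ray by at most $b^J$ arcs, so the ray contributes at most $\nu$ to the cost. Each of the $J$ pieces contributes at most $2b^2\nu$, and the last path at most $2b\nu$. Since $4\le b\le4\Lambda$ and $J\le1+\frac12\log_2D$, we obtain
\[
K\le1+2b+2b^2J\le41\Lambda^2\log_2(2D).
\]

\medskip
\noindent\textbf{STEP 2: Verification of the lower bound in terms of $D$.}

Let $i_0,\dots,i_D$ be a shortest undirected path between two agents at distance $D$. Consider the excursion of length $4D$ that ascends to $(i_0,D)$, visits $(i_1,D),\dots,(i_D,D)$ in turn, and descends. Given tethers along it, let $F^m$ be the one at the visit to $(i_m,D)$.

For $0\le R<D$, an arc $\alpha$ of layer $D-R$ lies in $\Past(i_m,D)$ only if the agent at its head is within distance $R$ of $i_m$. This happens for at most $2R+1$ values of $m$. The tethers vanish at both ends of the excursion, so the total variation of their values on $\alpha$ is at least
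\[
2\max_m|F^m(\alpha)|\ge\frac{2}{2R+1}\sum_{m=0}^D|F^m(\alpha)|.
\]
Summing over the arcs and using \eqref{eq:layer} yields
\[
4DK\ge2(D+1)\sum_{R=0}^{D-1}\frac1{2R+1}\ge D\ln(2D+1).
\]

\medskip
\noindent\textbf{STEP 3: Verification of the lower bound in terms of $\Lambda$.}

Fix a ball $V(i;\rho)$, and let $\mu:=\lfloor\log_2N\rfloor+1$ and $R:=2K\mu\rho$. Say that $a$ \emph{serves} $j$ if $\ddist(a,j)\le R$. Let $A\subset V(i;\rho)$ be nonempty. By Proposition \ref{prop:anc}, for each of the $|A|^\mu$ ordered $\mu$-tuples from $A$ some agent serves all its entries. One agent does so for at least $|A|^\mu/N$ tuples. That agent serves at least $|A|N^{-1/\mu}>|A|/2$ members of $A$.

Apply this repeatedly to the members of the ball that are not yet served. As $2^\mu>N$, we find at most $\mu$ agents that together serve the whole ball. Each is within distance $\rho+R$ of $i$, so their mutual distances are at most $3R$. A second application of Proposition \ref{prop:anc} gives
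\[
\anc(V(i;\rho))\le R+3K\mu R\le8K^2\mu^2\rho.
\]
Hence $\Lambda\le9K^2\mu^2$. Since $\mu\le\log_2(2N)$, the proof of \eqref{eq:lower} is complete.
\end{proof}

\begin{cor}\label{cor:topology}
Consider a family of systems and discretizations satisfying \eqref{eq:f} and \eqref{eq:par} with common parameters, each equipped with a swept run.

\noindent\textbf{(i)} The tolerance $\eta^*$ is positive exactly for the rooted networks, and always $\eta^*\le4C/\ln(2D+1)$. No positive timing error is tolerated throughout a family of unbounded diameter.

\noindent\textbf{(ii)} The quantity $1/\eta^*$ is bounded by a polynomial in $\log N$ if and only if $\Lambda$ is.

\noindent\textbf{(iii)} If $\Lambda$ is bounded, then $\eta^*$ has exact order $1/\log(2D)$. This covers symmetric networks, trees directed away from a root, and directed cycles.
\end{cor}

\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:graph}, noting that $D<N$. In a symmetric network, agent $i$ reaches all of $V(i;\rho)$ within $\rho$ arcs, so $\Lambda=1$. In a directed tree or cycle, take the agent $\rho$ arcs upstream of $i$, or the root if it is closer. It reaches all of $V(i;\rho)$ within $2\rho$ arcs, so $\Lambda\le2$.
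\end{proof}

\begin{exm}
Let two otherwise disjoint directed paths of length $m$ leave a leader, and let one further agent have their two endpoints as its neighbors. This network is an orientation of the cycle on $N=2m+2$ agents. The endpoints are at distance $2$, and their only common ancestor is the leader. Proposition \ref{prop:anc} and \eqref{eq:upper} give $m/4\le K\le2m+3$. Swept runs on this network thus have tolerance of order $1/N$, whereas on the directed cycle with the same number of agents the order is $1/\log N$. Adding an arc from the last agent to the leader makes the network strongly connected and leaves both bounds on $K$ valid. Deleting instead one of the two arcs into the last agent produces a directed tree, with tolerance of order $1/\log N$.
\end{exm}

\section{Conclusions}

Under assumptions \eqref{eq:f} and \eqref{eq:par}, the timing tolerance of every swept run of a decentralized abstraction is determined, up to constants, by a single invariant of the directed coupling graph. The space-time discretization can be chosen independently of the number of agents, but the timing accuracy needed for such runs cannot when the diameter grows. An inverse polylogarithmic error is tolerable exactly when the confluence number is polylogarithmic.

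The model grants a simultaneous start, unlimited computation and messages of unlimited size. These allowances strengthen the necessary condition, but the protocol for the sufficient condition relies on them. We have not shown that the optimal order can be attained on every network with short messages and efficient computation. The tolerance of runs that are swept only for some agents or at some times also remains open.

\section{Appendix}

\noindent\textbf{Fact I.} For every excursion $W=(p_0,\dots,p_\nu)$, the largest gain of a scenario along $W$ exists and equals $\cost(W)$.

\begin{proof}
The gain and the constraints \eqref{eq:scenario} involve only levels up to $\nu$, and an admissible pair on these levels extends to all levels. Maximizing the gain is therefore a finite linear program. It is feasible, since all pairs may be zero. Attach to the $m$-th constraint in \eqref{eq:scenario} a multiplier $F_m$ supported in $\Past(p_m)$, and put $F_0=F_\nu=0$. Adding $\sum_{m=1}^{\nu-1}\langle F_m,\omega_{m+1}-\omega_m\rangle$ to the gain gives the Lagrangian
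\[
\sum_{m=1}^\nu\Big(u_m(p_m)-u_m(p_{m-1})-\langle F_m-F_{m-1},\nabla u_m\rangle-\langle F_m-F_{m-1},e_m\rangle\Big).
\]
Its supremum over the potentials $u_m$ and over $\|e_m\|_\infty\le1$ is finite exactly when
\[
\langle F_m-F_{m-1},\nabla u\rangle=u(p_m)-u(p_{m-1})
\]
for all $m$ and all potentials $u$. Since $F_0=0$ and $u(p_0)=0$, this says that each $F_m$ is a tether of $p_m$. The supremum then equals $\sum_m\|F_m-F_{m-1}\|_1$. The dual program is thus the minimization in Definition \ref{dfn:K}, which is feasible as well. By linear programming duality both optima are attained and are equal.
\end{proof}

\end{document}
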